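\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{mathrsfs}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage[hmargin=3.3cm,vmargin=3.3cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\setlist[enumerate,itemize]{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Vertices}{\mathscr{V}}
\newcommand{\Edges}{\mathscr{E}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\hon}{\mathit{hon}}
\newcommand{\wise}{\mathit{wise}}
\newcommand{\conf}{\mathrel{\#}}

\begin{document}

\title{A Hypergraph Characterization of\\ Reliable Broadcast under Subjective Trust}
\author{Claude}
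\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Directed hypergraphs describe the beliefs of agents, and their tails single out the agents whose beliefs are true. We ask what these agents can achieve in an asynchronous system when others lie to them. For every finite, commonly known hypergraph of beliefs about who may lie, we prove that reliable broadcast from every sender to the honest agents with true beliefs is possible if and only if the hypergraph omits a configuration that we call a split. Our protocol is deterministic, uses no signatures, and sends a number of messages that is polynomial in the number of agents and hyperedges. For publicly known asymmetric quorum systems, it follows that the $B^3$ condition suffices for reliable broadcast to all wise agents, without any guild or depth assumption. The latency is linear in the number of agents, which we show to be unavoidable in the worst case for deterministic protocols without signatures. By contrast, $B^3$ does not suffice for consensus without signatures. For consensus with strong validity and public trust assumptions, we also determine the exact condition.\medskip

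\noindent\textbf{Keywords:} Doxastic logic, hypergraphs, lying, Byzantine faults, reliable broadcast, asymmetric trust, distributed systems.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In dynamic epistemic logic, a \emph{public announcement} is a primitive event that reaches all agents at once. In a distributed system, it has to be built from private messages, which may be delayed and whose senders may lie. The standard substitute is \emph{reliable broadcast} \cite{bracha}: the value of an honest sender is eventually delivered, and even a lying sender cannot make one honest agent deliver a value unless all of them do. If at most $t$ out of $n\geq 3$ agents lie, this can be achieved exactly when $n>3t$ \cite{bracha,bracha:toueg}. Such a bound is a \emph{belief} about who may lie. The classical theory supposes that all agents share this belief and that it is true.

Simplicial models \cite{goubault} connect epistemic logic with distributed computability, but they only describe knowledge. Van Ditmarsch et al.~\cite{ditmarsch} recently obtained a semantics for belief by passing to \emph{directed hypergraphs}. Vertices are local states and hyperedges are global states. The \emph{tail} of a hyperedge holds the local states that regard it as possible, and its \emph{head} holds those that wrongly exclude it. Following \cite{castaneda}, they pose the problem of treating lying agents, against whom the honest agents can rely on nothing but their beliefs. Belief revision and actions on related simplicial models have since been studied by Sink \cite{sink:revision,sink:actions}. We are concerned with the computational side of the problem: on which hypergraphs can an announcement be made reliably to all honest agents whose beliefs are true?

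\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,fill=gray!15,minimum size=.65cm,inner sep=0pt}]
\foreach \x/\k in {0/1,6.5/2}{
\node[v] (s\k) at (\x+1.8,2.4) {$s$};
\node[v] (a\k) at (\x,0) {$a$};
\node[v] (b\k) at (\x+3.6,0) {$b$};
\node (e\k) at (\x+.9,1.2) {$E_1$};
\node (f\k) at (\x+1.8,0) {$E_2$};
\node (g\k) at (\x+2.7,1.2) {$E_3$};
\draw[->] (a\k) -- (e\k); \draw[->] (e\k) -- (s\k);
\draw[->] (b\k) -- (g\k); \draw[->] (g\k) -- (s\k);
\draw[->] (a\k) -- (f\k);
}
\draw[->] (b1) -- (f1);
\draw[->] (f2) -- (b2);
\end{tikzpicture}
\caption{A hypergraph with a split (left) and one without (right). Arrows lead from the tail to the hyperedge and from the hyperedge to its head.}\label{fig:intro}
\end{figure}

To see that the directions matter, consider Figure~\ref{fig:intro}, where an agent who is missing from a hyperedge is a liar in that state. On the left, $a$ regards $E_1$ as possible, so she must deliver the value of the sender $s$ without waiting for $b$. Because of $E_3$, agent $b$ cannot wait for $a$ either. In $E_2$, the sender can thus make them deliver different values, although neither of them has a false belief. On the right, one arrow is reversed. The same attack now only deceives an agent who had wrongly ruled it out, and reliable broadcast becomes possible.

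Our main result (Theorem~\ref{th:main}) says that a longer version of this attack, which we call a \emph{split}, is the only obstacle. Every finite hypergraph without a split admits a deterministic asynchronous protocol, without signatures, for each sender. If there is a split, then some sender has no protocol, even with signatures and coin flips. The hypergraph is known to all agents, but the actual hyperedge is not, so agents may be uncertain about each other's beliefs. On hypergraphs without splits, we also determine which doxastic formulas can be learned jointly in the presence of liars (Theorem~\ref{th:learning}).

In distributed computing, individual beliefs about failures are studied under the name of \emph{asymmetric trust}. Damg{\aa}rd et al.~\cite{damgard} introduced this model, together with the so-called $B^3$ condition for synchronous broadcast. Honest agents are called \emph{wise} if their assumption holds and \emph{naive} otherwise, which is precisely the distinction between tail and head. The known asynchronous broadcast protocols require more than wisdom. The protocol of Alpos et al.~\cite{alpos} guarantees delivery to the members of a \emph{guild}, a set of wise agents that contains a quorum of each of its members. Amores-Sesar et al.~\cite{amores:weaker} replace the guild by a finite \emph{depth} of justified trust (see also \cite{amores:symmetry}). Their protocol needs depth three, whereas wisdom amounts to depth one. They also state that the usual quorum properties, which amount to $B^3$, are too weak for reliable broadcast. Li et al.~\cite{li} give a related negative result for a different specification.

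Theorem~\ref{th:quorums} shows that this impossibility does not hold in the model studied here, where the quorum system is public and an agent may act on the quorums of others. In this model, $B^3$ alone yields reliable broadcast for \emph{all} wise agents. We also identify three ways in which impossibility does arise. The problem can be unsolvable if the quorum system is not public (Proposition~\ref{prop:private}). It cannot always be solved in fewer than $n-2$ rounds by a deterministic protocol without signatures, which excludes constant-round variants of Bracha's protocol (Theorem~\ref{th:latency}). And the result does not carry over to consensus (Theorem~\ref{th:consensus}).

The closest positive result is Heterogeneous Paxos by Sheff et al.~\cite{sheff}, a consensus protocol that uses signatures and relies on timing assumptions for termination. The idea that participants work on behalf of everybody's trust assumptions appears there. For public assumptions, the absence of splits is also essentially their validity condition on condensed learner graphs. What is new here is that this condition suffices for reliable broadcast with neither signatures nor timing assumptions, and that it extends to uncertainty about beliefs. Our protocol combines relay chains in the style of Dolev and Strong \cite{dolev:strong} with iterated echoes in the style of \cite{bracha,srikanth:toueg}. Its main new ingredient is a recursive notion of conflict between such chains. The necessity proof adapts the partition argument of Bracha and Toueg \cite{bracha:toueg}.

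We proceed as follows. Section~\ref{sec:preliminaries} recalls hypergraph semantics and fixes the model of communication. Section~\ref{sec:trust} introduces trust models and splits. In Section~\ref{sec:main}, we present the protocol and prove the characterization. In Section~\ref{sec:quorums}, we apply it to asymmetric quorum systems and describe its limits. Section~\ref{sec:conclusion} lists some open problems.

\section{Preliminaries}\label{sec:preliminaries}

Let $\Ag$ be a set of $n$ agents. We use the following notions from \cite{ditmarsch}. A \emph{directed hyperedge} $E$ over a set $\Vertices$ of vertices consists of two disjoint finite subsets of $\Vertices$, its \emph{tail} $T(E)$ and its \emph{head} $H(E)$. Their union is denoted by $U(E)$. A \emph{chromatic hypergraph} $G=(\Vertices,\Edges,\chi)$ has a set $\Edges$ of directed hyperedges and a coloring $\chi:\Vertices\to\Ag$ that is injective on each $U(E)$. A vertex of color $a$ is called a \emph{vertex of $a$}. The doxastic accessibility relation of $a$ is given by
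\[
E\vartriangleright_a E' ~:\Leftrightarrow~ a\in\chi(U(E)\cap T(E')).
\]
A \emph{hypergraph model} $M$ also assigns propositional variables to the vertices. A variable holds at $E$ if it is assigned to a vertex in $U(E)$, and $M,E\models B_a\varphi$ means that $M,E'\models\varphi$ whenever $E\vartriangleright_a E'$.

Agents communicate over asynchronous point-to-point channels. The recipient of a message knows who sent it, but there is no bound on its delay. Unless stated otherwise, there are no signatures, so a liar may send any message at all. A \emph{protocol} assigns a program to each vertex. The programs may depend on the whole hypergraph, which is therefore commonly known. A randomized protocol has to meet its specification with probability one. In statements about \emph{time}, we assume that local steps are instantaneous and that each message between honest agents takes at most one time unit. Protocols cannot use this bound.

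\section{Hypergraph Models of Trust}\label{sec:trust}

The initial state of a liar puts no constraint on her behavior. We therefore omit it from the global state, so that a hyperedge records only the honest agents.

\begin{definition}[Trust Model]
A \emph{trust model} is a finite chromatic hypergraph $G=(\Vertices,\Edges,\chi)$. For $E\in\Edges$, we put $\hon(E):=\chi(U(E))$ and $\wise(E):=\chi(T(E))$. The agents in these sets are called \emph{honest} and \emph{wise} in $E$, respectively, and those outside $\hon(E)$ are called \emph{liars}. The model is \emph{public} if each agent has exactly one vertex.
\end{definition}

Observe that $a$ is wise in $E$ if and only if $E\vartriangleright_a E$. In this case, $B_a\varphi\to\varphi$ holds at $E$ for every formula $\varphi$ and every valuation. An agent does not, in general, know whether she is wise.

A \emph{run in $E$} is an infinite execution in which each agent in $\hon(E)$ follows the program of her vertex in $U(E)$, and every message between two such agents is eventually received. The liars behave arbitrarily and may collude. Since they may also follow the protocol, one execution can be a run in several hyperedges.

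\begin{definition}[Reliable Broadcast]
Fix a set of at least two values and a \emph{sender} $s\in\Ag$, who may \emph{broadcast} at most one value. Each agent may \emph{deliver} at most one value. A protocol implements \emph{reliable broadcast from $s$} on $G$ if, for each $E\in\Edges$, every run in $E$ has the following properties:
\begin{itemize}
\item \emph{Validity:} if $s$ is honest and broadcasts $v$, then every wise agent eventually delivers $v$.
\item \emph{Integrity:} if $s$ is honest and a wise agent delivers $v$, then $s$ has broadcast $v$.
\item \emph{Agreement:} if a wise agent delivers $v$, then every wise agent eventually delivers $v$.
\end{itemize}
Reliable broadcast is \emph{solvable} on $G$ if there is such a protocol for every $s\in\Ag$.
\end{definition}

By a \emph{path}, we mean a sequence $E_1,\ldots,E_m$ of hyperedges, possibly with repetitions, such that $T(E_i)\cap T(E_{i+1})\neq\emptyset$ for all $i<m$. If an execution is a run in every hyperedge of a path, then agreement carries a delivered value from one end to the other. Two hyperedges are \emph{compatible} if each agent who is honest in both has the same vertex in both. In a public model, this is always the case.

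\begin{definition}[Split]\label{def:split}
A \emph{split} is a path $E_1,\ldots,E_m$ with $m\geq 3$ such that
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=*]
\item $E_i$ and $E_j$ are compatible whenever $\{i,j\}\neq\{1,m\}$,
\item the set $J:=\hon(E_1)\cap\hon(E_m)$ is non-empty,
\item $J\cap\hon(E_k)=\emptyset$ whenever $1<k<m$.
\end{enumerate}
A trust model is \emph{split-free} if it contains no split.
\end{definition}

\begin{example}
On the left of Figure~\ref{fig:intro}, the path $E_1,E_2,E_3$ is a split with $J=\{s\}$. On the right, a path either stays within $\{E_1,E_2\}$ or only uses $E_3$. In both cases, some agent is honest along the whole path, so this model is split-free.
\end{example}

\begin{proposition}\label{prop:complexity}
Deciding whether an explicitly given trust model is split-free is $\mathsf{coNP}$-complete. For public models, it can be done in polynomial time.
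\end{proposition}

The proof is given in Appendix~\ref{app:complexity}.

\section{Necessity and Sufficiency}\label{sec:main}

We now show that splits are exactly what prevents reliable broadcast. The necessity of split-freeness is the easier direction.

\begin{proposition}\label{prop:necessity}
If $G$ contains a split, then reliable broadcast is not solvable on $G$, even by randomized protocols with signatures.
\end{proposition}

\begin{proof}
Let $E_1,\ldots,E_m$ be a split, choose $s\in J$, and suppose that there is a protocol for this sender. Choose $a\in\wise(E_1)\cap\wise(E_2)$ and $b\in\wise(E_{m-1})\cap\wise(E_m)$. By (S3), neither belongs to $J$. Consider a run in $E_1$ in which the liars are silent and $s$ broadcasts $0$. By validity, $a$ delivers $0$ in some finite prefix $\alpha$. Likewise, $b$ delivers $1$ in a finite prefix $\beta$ of a run in $E_m$ with silent liars.

We combine these prefixes. By (S1), an agent outside $J$ has the same vertex in all hyperedges of the split in which she is honest. If there is such a hyperedge, we let her follow the program of this vertex. The two groups $\hon(E_1)\setminus J$ and $\hon(E_m)\setminus J$ are disjoint. The agents in $J$ behave as in $\alpha$ towards the first group and as in $\beta$ towards the second, and all other messages are delayed until both prefixes have been reproduced. Thus $a$ delivers $0$ and $b$ delivers $1$. From then on, $J$ is silent and all messages among the remaining agents are received.

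By (S3), this execution is a run in each of $E_2,\ldots,E_{m-1}$. Applying agreement to these hyperedges in turn, we find that $b$ delivers $0$, a contradiction. The agents in $J$ only need their own signing keys for this attack. If the protocol is randomized, then each of the finitely many steps above holds with probability one.
\end{proof}

Let us turn to the protocol, for which we fix a sender $s$. The difficulty is that a wise agent may deliver after talking to a group that contains liars. She must then convince the other wise agents, although she cannot prove what she has heard and the honest agents on whom they depend may all be naive. We let her pass on a record of the hyperedges through which the value has traveled.

\begin{definition}[Claim]
A \emph{claim} is a sequence $c=(v;a_1,E_1,\ldots,a_m,E_m)$, where $m\geq 1$ and $v$ is a value, such that
\begin{itemize}
\item $a_1=s$ and $s\in\hon(E_1)$,
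\item $a_2,\ldots,a_m$ are distinct agents with $a_i\in\wise(E_{i-1})\cap\wise(E_i)$,
\item the hyperedges $E_1,\ldots,E_m$ are pairwise compatible.
\end{itemize}
We call $v$ the \emph{value}, $a_m$ the \emph{author} and $|c|:=m$ the \emph{length} of $c$, and we put $E_c:=E_m$ and $\hon(c):=\hon(E_m)$. The claims $c_i:=(v;a_1,E_1,\ldots,a_i,E_i)$ with $1\leq i\leq m$ are the \emph{prefixes} of $c$. They are \emph{proper} if $i<m$.
\end{definition}

Note that $|c|\leq n+1$ and that the hyperedges of a claim form a path. We write $(c,a,E)$ for the sequence obtained by appending $a$ and $E$ to $c$.

An honest agent may have to support claims with different values, since she does not know on which of them the wise agents will depend. She should refuse only if some particular agent would have to be lying for both claims to succeed. The next definition, by recursion on $|c|+|d|$, identifies such an agent.

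\begin{definition}[Conflict]
Two claims $c$ and $d$ are \emph{in conflict}, notation $c\conf d$, if there is an agent $w\in\hon(c)\cap\hon(d)$, called a \emph{witness}, for whom one of the following holds:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item $w$ has different vertices in $E_c$ and $E_d$,
\item $w=s$, $|c|=|d|=1$, and the values of $c$ and $d$ differ,
\item $c$ has a proper prefix $c'$ with $w\in\hon(c')$ and $c'\conf d$,
\item $d$ has a proper prefix $d'$ with $w\in\hon(d')$ and $c\conf d'$.
\end{enumerate}
\end{definition}

This relation is symmetric. Two prefixes of the same claim cannot satisfy (C1) or (C2), so by induction they are never in conflict. In particular, conflicting claims are distinct.

\begin{figure}[t]
\setlength\fboxsep{.75em}
\noindent\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{\small
Rules for agent $u$ with vertex $x$, where $L:=3n+3$. Initially, no claim is open.
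\begin{enumerate}[label=(R\arabic*),leftmargin=*,itemsep=.35em]
\item If $u=s$ and she broadcasts $v$, she opens all claims of the form $(v;s,E)$.
\item If $u$ receives $\langle c,0\rangle$ from the author of $c$ and is not herself this author, she opens $c$, unless she has already opened two claims with this author and this last hyperedge.
\item She sends $\langle c,0\rangle$ once $c$ is open, $x\in U(E_c)$, and she has sent $\langle c',L-|c|\rangle$ for every proper prefix $c'$ of $c$ with $u\in\hon(c')$.
\item For $1\leq\ell\leq L$, she sends $\langle c,\ell\rangle$ once she has sent $\langle c,\ell-1\rangle$ and has received $\langle c,\ell-1\rangle$ from every agent in $\hon(c)$, unless she has already sent $\langle d,\ell\rangle$ for some $d$ with $c\conf d$ and $|c|+|d|=\ell$.
\item The first time that she sends a message $\langle c,L\rangle$ with $x\in T(E_c)$, she delivers the value of $c$ and opens all claims of the form $(c,u,E)$.
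\end{enumerate}}}
\caption{The protocol for reliable broadcast from $s$.}\label{fig:protocol}
\end{figure}

The protocol is presented in Figure~\ref{fig:protocol}. Its messages are pairs $\langle c,\ell\rangle$ of a claim and a \emph{level} $\ell\in\{0,\ldots,L\}$, and anything else is ignored. An agent sends each message at most once, and always to all agents including herself. She applies the rules one at a time, as soon as they are enabled. When (R5) is applied, we say that she \emph{delivers on $c$}. The following properties can be read off the rules.

\begin{fact}\label{fact:rules}
In every run, each honest agent $u$ satisfies:
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=*]
\item If $u$ has sent $\langle c,\ell\rangle$, then her vertex lies in $U(E_c)$, she has sent $\langle c,\ell'\rangle$ for all $\ell'\leq\ell$, and she has sent $\langle c',L-|c|\rangle$ for every proper prefix $c'$ of $c$ with $u\in\hon(c')$.
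\item If $u$ has sent $\langle c,\ell\rangle$ with $\ell\geq 1$, then every honest agent in $\hon(c)$ has sent $\langle c,\ell-1\rangle$.
\item If $c\conf d$ and $\ell=|c|+|d|$, then $u$ never sends both $\langle c,\ell\rangle$ and $\langle d,\ell\rangle$.
\end{enumerate}
\end{fact}

Correctness rests on three lemmas. The first says that the exception in (R4) never stops a claim that ends in the actual hyperedge. In a run in $E$, let us call a claim $c$ \emph{complete} if $E_c=E$ and every honest agent eventually sends $\langle c,L\rangle$.

\begin{lemma}[Progress]\label{lem:progress}
Consider a run in $E$ and a claim $c$ with $E_c=E$. If every honest agent sends $\langle c,0\rangle$, then $c$ is complete, and each further level takes at most one time unit.
\end{lemma}

\begin{proof}
Let $1\leq\ell\leq L$ and assume that all honest agents have sent $\langle c,\ell-1\rangle$. Since $\hon(c)$ is the set of honest agents, an honest agent $u$ receives all messages required by (R4) within one time unit. Suppose that she is then stopped by the exception, having sent $\langle d,\ell\rangle$ with $c\conf d$ and $|c|+|d|=\ell$. Let $w$ be a witness of this conflict. As $w\in\hon(c)$, she is honest and has sent $\langle c,\ell-1\rangle$. As $w\in\hon(d)$, she has also sent $\langle d,\ell-1\rangle$ by (F2).

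By (F1), the vertex of $w$ lies in both $U(E_c)$ and $U(E_d)$, which excludes (C1). An honest sender opens claims of length one only by (R1), and these have the same value. This excludes (C2). In case (C3), put $k:=|c'|+|d|$. Then $k\leq\ell-1$ and $k\leq 2n+2\leq L-|c|$. By (F1), $w$ has thus sent both $\langle d,k\rangle$ and $\langle c',k\rangle$, contradicting (F3). Case (C4) is symmetric. Hence $u$ sends $\langle c,\ell\rangle$, and the lemma follows by induction on $\ell$.
\end{proof}

The second lemma does the work that signatures would otherwise do. When a wise agent delivers on a claim, every honest agent named in its history has really played her part.

\begin{lemma}[Relay]\label{lem:relay}
Let $G$ be split-free and consider a run in $E$ in which a wise agent $a$ delivers on $c=(v;a_1,E_1,\ldots,a_m,E_m)$.
\begin{enumerate}
\item At the time of this delivery, for each $i\leq m$, every honest agent in $\hon(E_i)$ has sent $\langle c_i,L-m-1\rangle$.
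\item The sequence $c^+:=(c,a,E)$ is a claim, and every honest agent sends $\langle c^+,0\rangle$ within one time unit.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first part by downward induction on $i$. Observe that, by (F1), the assertion for $i$ implies that $E_i$ is compatible with $E$. For $i=m$, it follows from (F2) and (F1), since $a$ has sent $\langle c,L\rangle$.

Now let $i<m$. If $\hon(E_i)\cap\hon(E)=\emptyset$, there is nothing to prove. Otherwise, consider the sequence $E_i,\ldots,E_m,E$. It is a path, because the vertex of $a$ lies in $T(E_m)$ by (R5) and in $T(E)$ by her wisdom. It satisfies (S1) by the definition of a claim and the induction hypothesis, and it satisfies (S2) by assumption. As it is not a split, (S3) fails. So there is an index $k$ with $i<k\leq m$ and an agent
\[
w\in\hon(E_i)\cap\hon(E_k)\cap\hon(E).
\]
This agent is honest, and by the induction hypothesis she has sent $\langle c_k,L-m-1\rangle$. Since $c_i$ is a proper prefix of $c_k$ and $w\in\hon(c_i)$, she has sent $\langle c_i,L-k\rangle$ by (F1). By (F2), every honest agent in $\hon(E_i)$ has sent $\langle c_i,L-k-1\rangle$. As $k\leq m$, the assertion for $i$ follows.

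For the second part, we have just seen that $E$ is compatible with all $E_i$, and $a$ is wise in both $E_m$ and $E$. Suppose that $a=a_i$ for some $i\geq 2$. By (F1), $a$ has sent $\langle c_i,0\rangle$ before $\langle c,L\rangle$. Being the author of $c_i$, she can only have opened it by (R5). But then she had already delivered, which is impossible. Hence $c^+$ is a claim.

By the first part, every honest agent meets the condition on proper prefixes in (R3) for $c^+$. Agent $a$ opens $c^+$ by (R5) and sends $\langle c^+,0\rangle$ at once. She opens at most two claims with author $a$ and last hyperedge $E$, one by (R1) and one by (R5). Therefore, the limit in (R2) does not apply, and all other honest agents open $c^+$ and send $\langle c^+,0\rangle$ when her message arrives.
\end{proof}

The third lemma shows that a conflict at the sender propagates along two claims until they meet.

\begin{lemma}[Propagation of Conflicts]\label{lem:conflict}
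Let $G$ be split-free. If two claims $c$ and $d$ have different values and $T(E_c)\cap T(E_d)\neq\emptyset$, then $c\conf d$.
\end{lemma}

\begin{proof}
Let $E_1,\ldots,E_m$ and $F_1,\ldots,F_r$ be the hyperedges of $c$ and $d$, respectively. By (C2), we have $c_1\conf d_1$. Choose $i$ and $j$ with $c_i\conf d_j$ such that $i+j$ is maximal, and suppose that $(i,j)\neq(m,r)$. Then
\[
E_i,\ldots,E_m,F_r,\ldots,F_j
\]
is a path with at least three entries. Two entries from the same claim are compatible. If $i'\geq i$, $j'\geq j$ and $(i',j')\neq(i,j)$, then $E_{i'}$ and $F_{j'}$ are also compatible, since otherwise (C1) would give $c_{i'}\conf d_{j'}$, contrary to maximality. Thus (S1) holds. So does (S2), because the conflict $c_i\conf d_j$ has a witness.

Since the path is not a split, some $w\in\hon(E_i)\cap\hon(F_j)$ is honest in one of its interior entries. If this entry is $E_k$ with $k>i$, then $c_k\conf d_j$ by (C3). If it is $F_k$ with $k>j$, then $c_i\conf d_k$ by (C4). Both cases contradict maximality.
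\end{proof}

We can now put the pieces together.

\begin{theorem}[Characterization of Reliable Broadcast]\label{th:main}
For every trust model $G=(\Vertices,\Edges,\chi)$, the following are equivalent:
\begin{enumerate}
\item $G$ is split-free.
\item Reliable broadcast is solvable on $G$ by deterministic protocols without signatures.
\item Reliable broadcast is solvable on $G$ by randomized protocols with signatures.
\end{enumerate}
In this case, one broadcast can be carried out with $O(n^4|\Edges|)$ messages from honest agents. All wise agents deliver within $3n+4$ time units after an honest sender has broadcast or a wise agent has delivered.
\end{theorem}

\begin{proof}
The second statement implies the third, which implies the first by Proposition~\ref{prop:necessity}. Let $G$ be split-free and consider a run in $E$ of the protocol in Figure~\ref{fig:protocol}. We may assume that $T(E)\neq\emptyset$, as the specification is vacuous otherwise.

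If there is a complete claim, then every wise agent delivers some value by (R5). Moreover, any two complete claims $c$ and $d$ have the same value. Otherwise, they would be in conflict by Lemma~\ref{lem:conflict}, which contradicts (F3) because $|c|+|d|\leq L$.

If an honest sender broadcasts $v$, then all honest agents send level $0$ of $(v;s,E)$ within one time unit, so this claim is complete by Lemma~\ref{lem:progress}. If a wise agent $a$ delivers $v$ on $c$, then $(c,a,E)$ is a complete claim with value $v$, by Lemmas~\ref{lem:relay} and~\ref{lem:progress}. Validity and agreement follow, and so does the time bound $L+1=3n+4$. For integrity, suppose that $s$ is honest and a wise agent delivers on $c$. By Lemma~\ref{lem:relay}, $s$ has sent a message for $c_1$, so she has broadcast the value of $c$.

Finally, an agent who follows the protocol opens at most $2n|\Edges|$ claims and sends at most $L+1$ levels of each to $n$ recipients.
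\end{proof}

The theorem also tells us what the wise agents can find out together. Let $M$ be a hypergraph model based on $G$. A protocol \emph{certifies} a formula $\varphi$ if the following holds for every run in every hyperedge $E$: whenever a wise agent \emph{accepts}, we have $M,E\models\varphi$ and all wise agents eventually accept. An agent who accepts may then believe that $\varphi$ was true initially, that all wise agents will come to believe this, and so on. This is a doxastic counterpart of eventual common knowledge \cite{halpern:moses}. We call $\varphi$ \emph{learnable at $E$} if some protocol that certifies $\varphi$ makes the wise agents accept in every run in $E$.

\begin{theorem}[Learnable Formulas]\label{th:learning}
Let $M$ be based on a split-free trust model and let $T(E)\neq\emptyset$. Then $\varphi$ is learnable at $E$ if and only if $M,E_m\models\varphi$ for every path $E_1,\ldots,E_m$ of pairwise compatible hyperedges with $E_1=E$.
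\end{theorem}

\begin{proof}
Given such a path, there is one execution that is a run in every $E_i$. If $\varphi$ is learnable at $E$, acceptance spreads along the path, so $\varphi$ holds at $E_m$.

Conversely, let each agent reliably broadcast her own vertex. Each agent $u$ collects the delivered values in a set $S_u$, discarding any value that is not a vertex of its sender. She accepts as soon as there is a path $E_1,\ldots,E_m$ with $E_1=E$, with $U(E_i)\subseteq S_u$ for all $i$, and with her own vertex in $T(E_m)$. In a run in $E'$, the sets of the wise agents eventually equal one set $S$, which contains $U(E')$ and has at most one vertex of each color. If a wise agent accepts, then $E_1,\ldots,E_m,E'$ is a path within $S$, so its hyperedges are pairwise compatible. Hence $\varphi$ holds at $E'$, and the same path makes all wise agents accept. If $E'=E$, they accept because of the path that consists of $E$ alone.
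\end{proof}

\section{Correspondence to Quorum Systems}\label{sec:quorums}

We now translate our results into the language of asymmetric trust \cite{damgard,alpos}. There, each agent specifies the sets of agents that she thinks may fail together. We work with the complements of these sets, known as her canonical quorums.

\begin{definition}[Quorum System]
A \emph{quorum system} $\Qs$ assigns to each agent $a$ a non-empty family $\Qs_a$ of subsets of $\Ag$, her \emph{quorums}. It satisfies $B^3$ if
\[
Q_a\cap Q_b\cap(Q_a'\cup Q_b')\neq\emptyset
\]
for all $a,b\in\Ag$, all $Q_a,Q_a'\in\Qs_a$ and all $Q_b,Q_b'\in\Qs_b$. The public trust model $G_{\Qs}$ has the agents as vertices. For each $X\subseteq\Ag$, it has a hyperedge $E_X$ with $U(E_X)=X$, whose tail consists of those $a\in X$ who have a quorum contained in $X$.
\end{definition}

Thus, $\wise(E_X)$ is the set of wise agents in the usual sense when $X$ is the set of honest agents.

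\begin{theorem}[Broadcast without Guilds]\label{th:quorums}
If $\Qs$ satisfies $B^3$, then reliable broadcast is solvable on $G_{\Qs}$, deterministically and without signatures, with latency at most $3n+4$ and with $O(n^4q^2)$ messages, where $q:=\sum_a|\Qs_a|$. If each agent belongs to all of her quorums and any two quorums intersect, then $B^3$ is also necessary.
\end{theorem}

\begin{proof}
Let $E_1,\ldots,E_m$ be a path with $m\geq 3$. Choose an agent $a$ who is wise in $E_1$ and $E_2$, and an agent $b$ who is wise in $E_{m-1}$ and $E_m$. Then $\hon(E_1)$ and $\hon(E_2)$ contain quorums of $a$, while $\hon(E_m)$ and $\hon(E_{m-1})$ contain quorums of $b$. By $B^3$, the set $\hon(E_1)\cap\hon(E_m)$ meets $\hon(E_2)\cup\hon(E_{m-1})$. So $G_{\Qs}$ is split-free.

To obtain the message bound, we apply Theorem~\ref{th:main} to a smaller model, which is split-free as well. It only retains the hyperedges $E_X$ with $X=Q_a\cup Q_b\cup\{a,b\}$ or $X=Q_a\cup\{a,s\}$, where $Q_a\in\Qs_a$ and $Q_b\in\Qs_b$. A run in $E_Y$ is also a run in $E_X$ for every $X\subseteq Y$. Hence the hyperedges of the first kind ensure agreement between any two wise agents, and those of the second kind ensure validity and integrity.

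Under the additional assumptions, a violation of $B^3$ yields the split whose honest sets are $Q_a$, $Q_a'\cup Q_b'$ and $Q_b$.
\end{proof}

For the examples below, the following criterion is convenient.

\begin{fact}\label{fact:b3}
Suppose that each agent belongs to all of her quorums, any two quorums intersect, and at most one agent has more than one quorum. Then $B^3$ holds.
\end{fact}

\begin{proof}
If $a=b$, the set in the definition of $B^3$ contains $a$. Otherwise, $Q_a'=Q_a$ or $Q_b'=Q_b$, so this set equals $Q_a\cap Q_b$.
\end{proof}

\begin{example}
Let the agents be the points of the projective plane over a field with $k\geq 5$ elements. Using a perfect matching of points and lines, give each agent a different line through her as her only quorum. By Fact~\ref{fact:b3}, $B^3$ holds. Suppose that the honest agents are those on the lines of two agents $a$ and $b$. Then only $2k+1$ of the $k^2+k+1$ agents are honest, and only $a$ and $b$ are wise. No quorum consists of wise agents, so there is no guild and no agent of depth two in the sense of \cite{amores:weaker}. Nevertheless, $a$ and $b$ obtain all guarantees of reliable broadcast. Nor can this be explained by a shared trust assumption: if we pair up six lines of which no three are concurrent, we get three honest sets of this form with empty intersection.
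\end{example}

In the remainder of this section, we describe the limits of Theorem~\ref{th:quorums}. First, it is not enough that $B^3$ itself is commonly known. Given quorum systems $\Qs$ and $\Qs'$, let $G_{\Qs,\Qs'}$ be the union of $G_{\Qs}$ and $G_{\Qs'}$, where the two vertices of an agent are identified exactly if she has the same quorums in both systems. In this model, an agent knows her own quorums and knows that one of the two systems is in force.

\begin{proposition}\label{prop:private}
There are two quorum systems $\Qs$ and $\Qs'$ on six agents, both satisfying $B^3$, such that reliable broadcast is not solvable on $G_{\Qs,\Qs'}$.
\end{proposition}

\begin{proof}
Let $\Ag=\{a,b,c,u,w,s\}$ and give each agent a single quorum. The quorum of $b$ is $\{b,u,w\}$ in both systems. The quorum of $a$ in $\Qs$ is $\{a,u\}$, and that of $c$ in $\Qs'$ is $\{c,w\}$. All remaining quorums equal $\Ag$. By Fact~\ref{fact:b3}, both systems satisfy $B^3$. The hyperedges of $G_{\Qs}$ with honest sets $\{a,u,s\}$ and $\{a,b,u,w\}$, followed by those of $G_{\Qs'}$ with honest sets $\{b,c,u,w\}$ and $\{c,w,s\}$, form a split with $J=\{s\}$.
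\end{proof}

Second, the linear number of levels in our protocol cannot be avoided, whereas three rounds suffice in the classical setting \cite{bracha}.

\begin{theorem}[Latency]\label{th:latency}
For every $n\geq 3$, there are a quorum system $\Qs$ satisfying $B^3$ and a sender $s$ with the following property. Every deterministic protocol without signatures for reliable broadcast from $s$ on $G_{\Qs}$ has a run, with an honest sender and a single silent liar, in which a wise agent needs at least $n-2$ time units to deliver.
\end{theorem}

The proof is given in Appendix~\ref{app:latency}. Third, we consider \emph{consensus}, where each agent starts with a bit and all wise agents must decide on the same bit. Here we allow coin flips and private channels. \emph{Strong validity} requires the decision $v$ whenever all honest agents start with $v$. \emph{Weak validity} requires this only if, in addition, all agents are honest. In the classical setting, $n>3t$ suffices for consensus just as for reliable broadcast \cite{bracha}. Under subjective trust, the two problems come apart.

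\begin{theorem}[Consensus]\label{th:consensus}
\leavevmode
\begin{enumerate}
\item On a public trust model, consensus with strong validity is solvable if and only if any three hyperedges with non-empty tails that lie on a common path have a common honest agent.
\item There is a quorum system $\Qs$ on four agents that satisfies $B^3$ and for which consensus on $G_{\Qs}$ is not solvable without signatures, even with weak validity.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:consensus}. In $G_{\Qs}$, the hyperedge $E_{\Ag}$ connects all hyperedges with non-empty tails. If agents belong to their own quorums, the first part therefore says that any three quorums must intersect, no matter whose they are. For strong validity, subjective trust thus offers nothing beyond a single shared assumption.

\section{Conclusion}\label{sec:conclusion}

We have characterized the finite directed hypergraphs on which every agent can broadcast reliably to the agents with true beliefs. For public quorum systems satisfying $B^3$, an agent's own true belief is all that she needs: the honest agents on whom she relies may all be mistaken. Since Theorem~\ref{th:main} allows arbitrary tails, it also gives the exact condition when the guarantees are owed to a guild or to the agents of a given depth.

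Several questions remain open. We have not characterized broadcast from one designated sender, which may be possible in the presence of splits. We also do not know the exact condition for consensus with weak validity and without signatures. By Theorem~\ref{th:consensus}, it is not implied by split-freeness. Finally, our message bound is polynomial in the number of quorums, which can be exponential in $n$ for threshold assumptions. It would be interesting to know whether polynomially many messages in $n$ always suffice.

\appendix

\section{Proof of Proposition~\ref{prop:complexity}}\label{app:complexity}

If a hyperedge occurs twice in the interior of a split, the part between the two occurrences can be cut out. So a shortest split has at most $|\Edges|+2$ entries, and the problem is in $\mathsf{coNP}$. In a public model, (S1) is automatic. For each choice of the two ends, it then suffices to solve a reachability problem among the hyperedges whose honest sets avoid $J$.

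For hardness, take a propositional formula in conjunctive normal form with $k\geq 1$ clauses. We use agents $s,t,p_0,\ldots,p_k$ with one vertex each, and an agent for each variable whose vertices are its two literals. Writing hyperedges as pairs of tail and head, we take $F:=(\{p_0\},\{s\})$, $F':=(\{p_k\},\{s\})$ and a \emph{clause hyperedge} $(\{p_{j-1},p_j\},\{t,\lambda\})$ for each literal $\lambda$ of the $j$-th clause. A satisfying assignment yields a split from $F$ to $F'$ with $J=\{s\}$.

Conversely, consider a split. If both ends are clause hyperedges, then $t\in J$. The interior then consists only of copies of $F$ or only of copies of $F'$, so $p_0$ or $p_k$ is honest throughout, contradicting (S3). By symmetry, we may thus assume that the split starts with $F$. Since $p_0$ is honest in its second entry, we have $p_0\notin J$. Hence $J=\{s\}$ and the split ends with $F'$. Its interior consists of pairwise compatible clause hyperedges and must contain one for every clause. So the formula is satisfiable.\qed

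\section{Proof of Theorem~\ref{th:latency}}\label{app:latency}

Let $m:=n-2$, $\Ag=\{a_0,\ldots,a_m,z\}$ and $s:=a_m$. Each $a_j$ has the quorum $\{a_j,z\}$, agent $a_0$ has the additional quorum $\Ag\setminus\{z\}$, and $z$ has the quorum $\Ag$. By Fact~\ref{fact:b3}, $B^3$ holds. Let $\rho$ be the run in which $z$ is silent, all other agents are honest, and every message takes exactly one time unit. In round $0$, the agents take their initial steps and $s$ broadcasts $v$. In round $k\geq 1$, they receive and process the messages sent in round $k-1$. Since $a_0$ is wise, she delivers $v$ in some round $r$. Suppose that $r<m$.

We show that, for each $j\leq r$, there is a finite execution $\sigma_j$ such that
\begin{itemize}
\item $a_j$ and $z$ follow the protocol, and $a_j$ delivers $v$,
\item $a_j$ begins by performing her rounds $0,\ldots,r-j$ of $\rho$,
\item apart from what $a_j$ receives in these rounds, neither $a_j$ nor $z$ receives a message from any $a_i$ with $i>j$.
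\end{itemize}
For $\sigma_0$, take rounds $0,\ldots,r$ of $\rho$ and regard $z$ as honest but slow.

Given $\sigma_j$ with $j<r$, we keep the steps of $a_j$ and $z$ and let $a_{j+1}$ honestly perform her rounds $0,\ldots,r-j-1$ of $\rho$, in step with $a_j$. In these rounds, $a_{j+1}$ sends all messages that $a_j$ receives from her in $\sigma_j$, and she needs from $a_j$ only messages that $a_j$ does send. The agents other than $a_j$, $a_{j+1}$ and $z$ are liars and supply the remaining messages, which they can do because there are no signatures. Once $a_j$ has delivered, the liars fall silent and all messages among the three honest agents are eventually received. In the resulting run, both $a_j$ and $a_{j+1}$ are wise. By agreement, $a_{j+1}$ delivers $v$ in some finite prefix, and this prefix has the properties required of $\sigma_{j+1}$.

Nothing is received in round $0$, and $m>r$. So in $\sigma_r$, agent $a_r$ delivers although neither she nor $z$ has heard from $s$. Their steps can therefore be extended to a run with honest set $\{a_r,z,s\}$ in which $s$ never broadcasts. As $a_r$ is wise in this run, integrity is violated.\qed

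\section{Proof of Theorem~\ref{th:consensus}}\label{app:consensus}

\emph{Strong validity.} Suppose that $E$, $E^0$ and $E^1$ have non-empty tails, lie on a common path and have no common honest agent. Give input $0$ to the agents in $\hon(E)\cap\hon(E^0)$ and input $1$ to the rest of $\hon(E)$. When $\hon(E)$ runs in isolation, a wise agent of $E$ decides on some bit $v$ with positive probability. Give input $1-v$ to all agents outside $\hon(E)$ and let them follow the protocol, but delay their messages until this decision has been made. As the model is public, the execution is a run in every hyperedge. By agreement along the path, the wise agents of $E^{1-v}$ decide on $v$. But all agents in $\hon(E^{1-v})$ have input $1-v$, contradicting strong validity.

For the converse, we use the following result \cite{choudhury}: if no three sets in a family of possible sets of liars cover $\Ag$, then there is an asynchronous protocol over private channels by which all honest agents almost surely reach consensus with strong validity. Divide the hyperedges with non-empty tails into classes, two being in the same class if they lie on a common path. By assumption, the result applies to the sets of liars of each class. The agents run one instance for each class. As the model is public, all hyperedges in which a given agent is wise belong to one class, and she decides according to its instance.

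\emph{Weak validity.} Let $\Ag=\{a,b,c,x\}$ and
\[
\Qs_a=\{\{a,x\}\},\quad \Qs_c=\{\{c,x\}\},\quad \Qs_b=\{\{b,x\},\{a,b,c\}\},\quad \Qs_x=\{\Ag\}.
\]
By Fact~\ref{fact:b3}, $B^3$ holds. If $a$ and $x$ run in isolation with input $0$, then $a$ is wise and decides in a finite prefix $\alpha$. She decides on $0$, since $b$ and $c$ might be honest, slow and have input $0$. Likewise, $c$ decides on $1$ in a finite execution $\beta$ of $c$ and $x$ with input $1$.

Now let $x$ be the only liar. She plays $\alpha$ towards $a$ and $\beta$ towards $c$, sends nothing to $b$, and then falls silent. Afterwards, all messages among $a$, $b$ and $c$ are received. As $b$ is wise, she decides. Suppose that she decides on $1$ with positive probability. Up to this decision, $a$ and $b$ make the same observations in the following run. Agent $x$ is honest and plays $\alpha$, all other messages from or to $x$ are delayed, and $c$ is a liar who simulates $\beta$ on her own. This simulation is possible because there are no signatures. In this run, $a$ and $b$ are both wise, and they disagree with positive probability. If $b$ decides on $0$, we exchange the roles of $a$ and $c$.\qed

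\end{document}
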